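# Determining the Set of Possible Causal Effects with Latent Variables in Polynomial Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

With latent confounders, observational data identify only a partial ancestral graph (PAG), and the causal graphs behind a PAG may disagree on the effect of $X$ on $Y$. *Set determination* asks for all the effects that these graphs identify by covariate adjustment. Existing methods enumerate graphs or vertex subsets. They can take exponential time even when the answer is short, and they can report one effect many times. We give an algorithm that lists every possible effect exactly once, with $O(d^5)$ time between outputs on a PAG with $d$ vertices. It also accepts local background knowledge at any number of vertices. The algorithm rests on a rule that characterizes the causal orders of a Markov equivalence class. We further show that counting the possible effects is #P-hard.

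## 1 Introduction

Estimating a causal effect usually requires a causal graph (Pearl, 2009). When some confounders are latent, conditional independence determines only a Markov equivalence class (MEC) of maximal ancestral graphs (MAGs), summarized by a PAG (Richardson & Spirtes, 2002; Zhang, 2008). The effect of $X$ on $Y$ often varies within the class. One can then report the *set of possible causal effects*, a task called *set determination*.

Without latent variables, the task is well understood. Maathuis et al. (2009) introduced IDA, which enumerates the possible parent sets of $X$. Guo & Perković (2021) gave a *minimal* enumeration, in which no effect appears twice. Minimality matters because two estimators of one effect differ in finite samples and so look like two effects. They asked whether their approach extends to latent variables, and pointed out that the same strategy does not work there.

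With latent variables, Malinsky & Spirtes (2016) enumerated MAGs locally. Wang et al. (2023a) replaced this super-exponential search by PAGcauses, which has three nested enumerations of vertex sets. Wang et al. (2024b) introduced *unbridged paths* and two rules for background knowledge (BK), and used them in PAGrules to remove the innermost enumeration (see also Wang et al., 2025b). Two exponential enumerations remain, and duplicates are not removed.

Two recent results do not close this gap. MAGs can be listed with polynomial delay (Wang et al., 2025a), but super-exponentially many MAGs may share one effect. Branching on arbitrary edge marks is also unpromising, since it is NP-hard to decide whether two arrowheads can occur together (Wang & Zhou, 2026).

In this paper, we remove all the enumerations. An unbridged path certifies that some vertices must be ancestors of a *set*, although they need not be ancestors of any fixed vertex in it. We develop this observation into a closure operator that finds all such vertices. The operator lets us branch on whether a covariate is adjusted for, and to decide in polynomial time whether a branch is empty.

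Our contributions are the following. First, we characterize the causal orders and the ancestral sets that occur in a MEC (Thm. 1 and Prop. 1). Second, we characterize the possible effects directly on the PAG (Thm. 2). Third, as the main result, we list them with polynomial delay and without repetition (Thm. 3). For one treatment and adjustment, this answers the question of Guo & Perković (2021). The proofs are in the appendix.

## 2 Preliminary

Let $\mathbf V$ be the set of observable vertices, $d=|\mathbf V|$, and $X,Y\in\mathbf V$ distinct. We write $\mathbf S+U$ for $\mathbf S\cup\{U\}$. We assume that there is no selection bias. In a partial mixed graph (PMG), each mark is a tail, an arrowhead or a circle, and $\ast$ stands for any mark. A path $\langle V_0,\dots,V_m\rangle$ is *possible directed* if no edge $V_iV_{i+1}$ has an arrowhead at $V_i$. It is a *collider path* if all its interior vertices are colliders; a single edge qualifies. A set is *ancestral* if it contains the ancestors of its vertices. Appendix A gives further definitions and the published facts that we use.

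Let $H$ be obtained from a PAG by orienting some circles. A *member* of $H$ is a MAG in the MEC that has all the non-circle marks of $H$. A DAG with any number of latent vertices is *consistent with* $H$ if a member represents it.

**Definition 1 (Regular PMG).** $H$ is *regular* if it has three properties.

- *(Complete)* Each circle of $H$ is a tail in some member and an arrowhead in another.
- *(Balanced)* If $A\ast\!\!\to B\circ\!\!-\!\!\ast\, C$ in $H$, then $A\ast\!\!\to C$ in $H$.
- *(Constructive)* Some member $\mathcal M_0$ has no bi-directed edges other than those of $H$.

Every PAG is regular (Zhang, 2008). So is the graph obtained by incorporating local BK, which specifies all the marks at some vertices (Wang et al., 2023b). More generally, so is every PMG compatible with local transformations (Wang et al., 2024a). Throughout, $H$ is regular.

A density is *Markov* if it satisfies the conditional independences of the MEC. For $\mathbf Z\subseteq\mathbf V\setminus\{X,Y\}$ and a positive density $f$, let
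$$\theta_{\mathbf Z}(f)=\int f(y\mid x,\mathbf z)f(\mathbf z)\,d\mathbf z .$$
$\mathbf Z$ is an *adjustment set* in a DAG if $f(y\mid do(x))=\theta_{\mathbf Z}(f)$ in every model on that DAG with positive observed density $f$. We write $\mathbf Z\equiv\mathbf Z'$ if $\theta_{\mathbf Z}(f)=\theta_{\mathbf Z'}(f)$ for all positive Markov $f$. For Gaussian $f$, $\beta_{\mathbf Z}$ is the coefficient of $X$ in the regression of $Y$ on $\mathbf Z+X$. It is the slope in $x$ of the mean of $\theta_{\mathbf Z}(f)$.

Call a DAG *adjustable* if it is consistent with $H$, has $X$ as an ancestor of $Y$, and has an adjustment set. Set determination asks for the effects in all adjustable DAGs. It also asks whether the *null effect* $f(y)$ is possible, that is, whether $X$ is a non-ancestor of $Y$ in some consistent DAG. As in the earlier work on this task, other effects are outside its scope.

## 3 Proposed Rule

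Our rule removes vertices from $H$ instead of orienting its edges.

**Definition 2 (Admissible order).** A vertex $V$ is *removable in* a set $\mathbf U\ni V$ if

1. $H$ has no edge $V\to W$ with $W\in\mathbf U$; and
2. the vertices $W\in\mathbf U$ with $V\circ\!\!-\!\!\ast\,W$ in $H$ are pairwise adjacent.

An order $\pi=(V_1,\dots,V_d)$ is *admissible* if each $V_i$ is removable in $\{V_1,\dots,V_i\}$. For such $\pi$, the mixed graph $\mathcal M_\pi$ has the adjacencies of $H$. Each edge has an arrowhead at its later end. At its earlier end, it has an arrowhead if $H$ does, and a tail otherwise.

Vertex removal goes back to Dor & Tarsi (1992) for DAGs, and related notions have been used to learn MAGs (Akbari et al., 2021; Mokhtarian et al., 2023). Drton & Richardson (2008) oriented bi-directed graphs along a total order. For $\mathbf U=\mathbf V$, the two conditions are a case of the test for valid local transformations of Wang et al. (2023a,b). The next theorem shows that the test can be iterated on $H$ itself, without updating any mark.

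**Theorem 1.** An order is a topological order of some member of $H$ if and only if it is admissible. If $\pi$ is admissible, then $\mathcal M_\pi$ is a member of $H$.

Call a set *closed* if it is an initial segment of an admissible order. By Thm. 1, these are exactly the sets that are ancestral in some member.

**Proposition 1.**

1. Any closed sets $\mathbf A_1\subseteq\dots\subseteq\mathbf A_k$ are initial segments of one admissible order.
2. Intersections of closed sets are closed. Hence each set $\mathbf S$ has a smallest closed superset $\mathrm{cl}(\mathbf S)$.
3. Start from $\mathbf V$, and delete removable vertices outside $\mathbf S$ for as long as possible. The result is $\mathrm{cl}(\mathbf S)$.

**Remark 1.** Thus $\mathrm{cl}(\mathbf S)$ consists of the vertices that are ancestors of $\mathbf S$ in every member, and in some member $\mathbf S$ has no other ancestor. Unbridged paths are a special case. Suppose $C_1\ast\!\!-\!\!\circ\,V_0\circ\!\!-\!\!\circ\cdots\circ\!\!-\!\!\circ\,V_n\circ\!\!-\!\!\ast\,C_2$ is uncovered and $C_1,C_2\in\mathbf S$. Then no $V_i$ can be deleted before the others, so they all lie in $\mathrm{cl}(\mathbf S)$.

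## 4 Application on Set Determination

We recall the remaining enumerations in Sec. 4.1, characterize the possible effects in Sec. 4.2, and present the algorithm in Sec. 4.3.

### 4.1 Revisiting Earlier Methods

PAGrules first enumerates the orientations of the circles at $X$. For each valid one, it enumerates candidate adjustment sets and tests each in polynomial time. This can be exponential even when the answer is short. Let all edges be circle edges, let $X$ form a clique with $k$ covariates, and let $Y$ be adjacent only to $X$. There are at least $2^k$ valid orientations at $X$, but $f(y\mid x)$ is the only non-null effect.

The answer can also be long, even when $X$ has few neighbors.

**Proposition 2.** For each $d\ge4$, some PAG in which $X$ has two neighbors has $2^{d-3}+1$ distinct non-null possible effects. Counting the distinct possible effects of a PAG is #P-hard.

The natural goal is therefore polynomial time per distinct effect.

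### 4.2 Utilizing the Proposed Rule

**Definition 3.** Let $\mathbf B\subseteq\mathbf V\setminus\{X,Y\}$ and $W\notin\mathbf B+X$. Then $W\in\mathrm{Link}(\mathbf B)$ if $H$ has a collider path from $X$ to $W$ with all interior vertices in $\mathbf B$. Further, $W\in\mathrm{Conf}(\mathbf B)$ if some such path has an interior vertex or is an edge $W\ast\!\!\to X$.

**Definition 4 (Baseline set).** $\mathbf B\subseteq\mathbf V\setminus\{X,Y\}$ is a *baseline set* if

- (B1) $\mathbf B$ and $\mathbf B+X$ are closed;
- (B2) $\mathrm{Conf}(\mathbf B)\cap\mathrm{cl}(\mathbf B+X+Y)=\emptyset$;
- (B3) some possible directed path from $X$ to $Y$ in $H$ avoids $\mathbf B$.

Intuitively, (B1) says that $\mathbf B$ can be the set of variables preceding $X$. By (B2), no later variable that has to precede $Y$, nor $Y$ itself, stays confounded with $X$. By (B3), $X$ can cause $Y$.

**Theorem 2.** Every baseline set is an adjustment set in some adjustable DAG. Conversely, if $\mathbf Z$ is an adjustment set in an adjustable DAG, then $\mathbf Z\equiv\mathbf B$ for some baseline set $\mathbf B$.

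A violation of (B1) or (B2) names a vertex that has to be added. This gives Alg. 1.

> **Algorithm 1** Extend$(\mathbf S)$
>
> 1. $\mathbf B\leftarrow\mathbf S$.
> 2. $\mathbf B\leftarrow\mathrm{cl}(\mathbf B)\cup\big(\mathrm{cl}(\mathbf B+X)\setminus\{X\}\big)\cup\big(\mathrm{Conf}(\mathbf B)\cap\mathrm{cl}(\mathbf B+X+Y)\big)$.
> 3. If $X\in\mathbf B$ or $Y\in\mathbf B$, return "No".
> 4. If Line 2 changed $\mathbf B$, go to Line 2.
> 5. Return $\mathbf B$ if (B3) holds, and "No" otherwise.

**Proposition 3.** Let $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$. If some baseline set contains $\mathbf S$, then Alg. 1 returns one that is contained in all of them. Otherwise it returns "No".

### 4.3 The Algorithm for Set Determination

Exponentially many baseline sets may give the same effect, so we branch only on vertices that change it. A subproblem is a pair $(\mathbf I,\mathbf O)$, where $\mathbf I$ is a baseline set of included vertices and $\mathbf O$ is a disjoint set of excluded vertices.

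**Definition 5 (Pivot).** A vertex $V\in\mathrm{Link}(\mathbf I)\setminus(\mathbf O+Y)$ is a *candidate* of $(\mathbf I,\mathbf O)$ if $H$ has a possible directed path from $V$ to $Y$ that avoids $\mathbf I+X$. A *pivot* is a candidate that minimizes the length of the shortest such path.

Treating the shortest path first is an idea of Guo & Perković (2021), who applied it to the edges at $X$. Here a pivot may be far from $X$.

> **Algorithm 2** PAGlist$(H,X,Y)$
>
> 1. If $X\notin\mathrm{cl}(\{Y\})$, output "null effect".
> 2. If Extend$(\emptyset)$ returns a set $\mathbf I$, call Search$(\mathbf I,\emptyset)$.
>
> **Procedure** Search$(\mathbf I,\mathbf O)$
>
> 3. If there is no candidate, output $\mathbf I$ and return.
> 4. Choose a pivot $V$, and call Search$(\mathbf I,\mathbf O+V)$.
> 5. If Extend$(\mathbf I+V)$ returns a set $\mathbf I'$ disjoint from $\mathbf O$, call Search$(\mathbf I',\mathbf O)$.

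**Theorem 3.** Let $H$ be a PAG or any other regular PMG. Alg. 2 reports the null effect if and only if it is possible. The sets $\mathbf B_1,\dots,\mathbf B_K$ that it outputs have the following properties.

1. *(Sound)* Each $\mathbf B_k$ is an adjustment set in some adjustable DAG.
2. *(Complete)* In every adjustable DAG, exactly one $\mathbf B_k$ is an adjustment set.
3. *(Minimal)* For almost every Markov Gaussian distribution, $\beta_{\mathbf B_1},\dots,\beta_{\mathbf B_K}$ are nonzero and pairwise different. No family of fewer than $K$ sets contains an adjustment set for every adjustable DAG.
4. *(Polynomial delay)* The time before the first output, between two outputs, and after the last output is $O(d^5)$. The working space is $O(d^2)$.

In particular, we can decide in polynomial time whether an adjustable DAG exists, and whether all adjustable DAGs agree on the effect.

For an example, consider the PAG with $A\circ\!\!-\!\!\circ\,Y$ and an edge $\circ\!\!\to$ from each of $X,L_1,\dots,L_k$ to each of $A$ and $Y$. Every subset of $\{A,L_1,\dots,L_k\}$ is a baseline set, and the first pivot is $A$. If $A$ is excluded, no candidate remains, so the single output $\emptyset$ stands for $2^k$ baseline sets. If $A$ is included, each $L_i$ becomes a candidate, and $2^k$ different effects follow.

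**Remark 2.** Some restriction on BK is necessary. Wang & Zhou (2026, Cor. 1) showed that it is NP-hard to decide whether a MEC contains a MAG with two prescribed arrowheads. If we add $X$ and $Y$ as isolated vertices, the list of effects is nonempty exactly when such a MAG exists. Hence no polynomial-delay algorithm accepts arbitrary marks unless P = NP.

## 5 Conclusion

The ancestral sets that occur in a MEC of MAGs are closed under intersection, and a removal rule computes the resulting closure. With this closure, set determination with latent confounders takes polynomial time per distinct effect, and its output is as short as possible. Joint treatments, selection bias, and effects identified by formulas other than adjustment remain for future work.

## References

Akbari, S., Mokhtarian, E., Ghassami, A., and Kiyavash, N. Recursive causal structure learning in the presence of latent variables and selection bias. *NeurIPS*, 2021.

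Dor, D. and Tarsi, M. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

Drton, M. and Richardson, T. S. Graphical methods for efficient likelihood inference in Gaussian covariance models. *JMLR*, 9, 2008.

Guo, F. R. and Perković, E. Minimal enumeration of all possible total effects in a Markov equivalence class. *AISTATS*, 2021.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. Independence properties of directed Markov fields. *Networks*, 20, 1990.

Maathuis, M. H., Kalisch, M., and Bühlmann, P. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics*, 37, 2009.

Malinsky, D. and Spirtes, P. Estimating causal effects with ancestral graph Markov models. *PGM*, 2016.

Mokhtarian, E., Khorasani, M., Etesami, J., and Kiyavash, N. Novel ordering-based approaches for causal structure learning in the presence of unobserved variables. *AAAI*, 2023.

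Pearl, J. *Causality*. Cambridge University Press, 2009.

Pearl, J. and Paz, A. Confounding equivalence in causal inference. *Journal of Causal Inference*, 2, 2014.

Perković, E., Textor, J., Kalisch, M., and Maathuis, M. H. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *JMLR*, 18, 2018.

Richardson, T. and Spirtes, P. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

Shpitser, I., VanderWeele, T., and Robins, J. M. On the validity of covariate adjustment for estimating causal effects. *UAI*, 2010.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2000.

Spirtes, P. and Richardson, T. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. *AISTATS*, 1997.

Sutner, K., Satyanarayana, A., and Suffel, C. The complexity of the residual node connectedness reliability problem. *SIAM Journal on Computing*, 20, 1991.

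van der Zander, B., Liśkiewicz, M., and Textor, J. Constructing separators and adjustment sets in ancestral graphs. *UAI*, 2014.

Wang, T.-Z., Qin, T., and Zhou, Z.-H. Estimating possible causal effects with latent variables via adjustment. *ICML*, 2023a.

Wang, T.-Z., Qin, T., and Zhou, Z.-H. Sound and complete causal identification with latent variables given local background knowledge. *Artificial Intelligence*, 322, 2023b.

Wang, T.-Z., Du, W.-B., and Zhou, Z.-H. An efficient maximal ancestral graph listing algorithm. *ICML*, 2024a.

Wang, T.-Z., Tao, L., and Zhou, Z.-H. New rules for causal identification with background knowledge. arXiv:2407.15259, 2024b.

Wang, T.-Z., Du, W.-B., and Zhou, Z.-H. Polynomial-delay MAG listing with novel locally complete orientation rules. *ICML*, 2025a.

Wang, T.-Z., Tao, L., Qin, T., and Zhou, Z.-H. Estimating possible causal effects with latent variables via adjustment and novel rule orientation. *Artificial Intelligence*, 2025b.

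Wang, T.-Z. and Zhou, Z.-H. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172, 2008.

Zhao, H., Zheng, Z., and Liu, B. On the Markov equivalence of maximal ancestral graphs. *Science in China Series A*, 48, 2005.

## A Detailed Preliminary

### A.1 Preliminary about Graphs

A mixed graph is *ancestral* if no directed path from $U$ to $W$ coexists with an edge $W\ast\!\!\to U$. A *topological order* lists ancestors first. A path $\langle K,\dots,Q,U,W\rangle$ with at least four vertices is *discriminating for* $U$ if $K$ and $W$ are non-adjacent and each vertex between $K$ and $U$ is both a collider and a parent of $W$.

**(F1)** (Richardson & Spirtes, 2002) An ancestral graph is maximal if and only if no collider path between non-adjacent vertices has all its interior vertices among the ancestors of its endpoints. Each MAG represents its *canonical DAG*, in which every bi-directed edge is replaced by a latent common parent.

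**(F2)** (Spirtes & Richardson, 1997) Two MAGs are Markov equivalent if and only if they have the same adjacencies, the same unshielded colliders, and the same collider status of $U$ on each path that is discriminating for $U$ in both.

On a discriminating path, $U$ is a collider if and only if the edge $UW$ has an arrowhead at $U$, because $U\to Q\to W$ would exclude that arrowhead. Since $H$ is complete, (F2) has two consequences.

- **(F2a)** An unshielded triple is a collider in a member only if it is a collider in $H$.
- **(F2b)** If a path is discriminating for $U$ in every member, then the mark at $U$ on its last edge is not a circle in $H$.

Completeness also implies that every edge of $H$ with a tail is directed.

**(F3)** (Richardson & Spirtes, 2002) If $\mathcal M$ represents a DAG $\mathcal D$, the two graphs have the same ancestral relations and separations on $\mathbf V$. The ends of each edge of $\mathcal M$ are joined in $\mathcal D$ by an *inducing path*. On this path, every observable interior vertex is a collider and every collider is an ancestor of an endpoint.

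All vertices of an inducing path are thus ancestors of its endpoints. If the path has a tail at an endpoint, that endpoint is an ancestor of the other. So the path has an arrowhead at each end where the edge of $\mathcal M$ has one.

**(F4)** A walk may repeat vertices. It is *open* given $\mathbf Z$ if its colliders are in $\mathbf Z$ and its other vertices are not. Two vertices are m-connected given $\mathbf Z$ if and only if an open walk joins them. Each vertex of a walk is an ancestor of an endpoint or of a collider. In a DAG, $\mathbf Z$ separates $X$ and $Y$ if and only if it separates them in the moral graph on the ancestors of $\mathbf Z+X+Y$ (Lauritzen et al., 1990).

### A.2 Preliminary about Causal Effect Estimation

**(F5)** (Shpitser et al., 2010; van der Zander et al., 2014; Perković et al., 2018) In a DAG $\mathcal D$, call a vertex *forbidden* if it is a descendant of a vertex other than $X$ on a directed path from $X$ to $Y$. Obtain $\mathcal D'$ by deleting the first edge of every such path. Then $\mathbf Z$ is an adjustment set if and only if it has no forbidden vertex and separates $X$ and $Y$ in $\mathcal D'$.

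**(F6)** A *back-door walk* goes from $X$ to $Y$, starts with an arrowhead at $X$, and has neither $X$ nor $Y$ in its interior. Suppose that, in a MAG, $\mathbf Z$ contains no descendant of $X$ and leaves no back-door walk open. Then $\mathbf Z$ is an adjustment set in the canonical DAG, by the back-door criterion (Pearl, 2009).

**(F7)** Every DAG has a faithful linear Gaussian model (Spirtes et al., 2000). The covariance matrices of the Markov Gaussian distributions are exactly $(I-\Lambda)^{-1}\Omega(I-\Lambda)^{-\top}$ (Richardson & Spirtes, 2002, Sec. 8). Here $\Lambda$ is supported on the directed edges of $\mathcal M_0$, and $\Omega$ is positive definite with off-diagonal support on its bi-directed edges. "Almost every" refers to Lebesgue measure on these parameters.

## B Complexity Analysis of Algorithms 1 and 2

To compute $\mathrm{cl}(\mathbf S)$, keep two counters for each vertex $V$. One counts its remaining children. The other counts the non-adjacent pairs among the remaining $W$ with $V\circ\!\!-\!\!\ast\,W$. Then $V$ is removable when both are zero. Initialization costs $O(d^3)$ and each deletion costs $O(d^2)$, so the total is $O(d^3)$.

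To compute $\mathrm{Conf}(\mathbf B)$, find the vertices of $\mathbf B$ reached by an edge $X\ast\!\!\to V$ followed by bi-directed edges inside $\mathbf B$. Then collect each $W\notin\mathbf B+X$ with an edge into $X$ or into a reached vertex. Adding the neighbors of $X$ outside $\mathbf B$ gives $\mathrm{Link}(\mathbf B)$. A backward breadth-first search from $Y$ checks (B3) or finds a pivot. Each of these steps costs $O(d^2)$.

Alg. 1 has at most $d$ rounds, so it costs $O(d^4)$. Each recursive call of Search enlarges $\mathbf I\cup\mathbf O$, so the depth is at most $d$. Every leaf of the recursion produces an output. Hence at most $d$ calls end and at most $d$ calls begin between two outputs, and the delay is $O(d^5)$. The stack takes $O(d^2)$ space.

## C Proof

### C.1 Proof of Theorem 1

The first lemma is known for PAGs (Zhang, 2008).

**Lemma 1.**

(a) If $H$ has a possible directed path from $U$ to $W$, then it has no edge $W\ast\!\!\to U$.

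(b) Let $p$ be shortest among the possible directed paths from a given vertex to a given set that avoid some other given set. Then $p$ has no collider in any member. So if one edge of $p$ is directed forward in a member, all later edges are.

*Proof.* (a) Take a shortest counterexample $\langle U,U_1,\dots,W\rangle$. It has at least two edges. If $U\circ\!\!-\!\!\ast\,U_1$, balance gives $W\ast\!\!\to U_1$, which is a shorter counterexample. So $U\to U_1$.

If the path has two edges, then $W\ast\!\!\to U\to U_1$ forces $W\ast\!\!\to U_1$ in every member, and hence in $H$. This contradicts that the path is possible directed.

Otherwise the path is uncovered. Indeed, a chord skipping one vertex has no backward arrowhead by minimality, so it would shorten the path. By (F2a), the path is then directed in every member. Together with $W\ast\!\!\to U$, this violates the ancestral property.

(b) By (a), any chord would shorten $p$. So $p$ is uncovered, and (F2a) applies. ∎

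For admissible $\pi$, the graph $\mathcal M_\pi$ keeps all the non-circle marks of $H$, since $H$ has no tail at the later end of an edge. It is also ancestral. A directed path from $U$ to $W$ in $\mathcal M_\pi$ goes forward in $\pi$ and is possible directed in $H$. An arrowhead at $U$ on the edge $UW$ would thus be present in $H$, contrary to Lemma 1(a).

The next lemma is in the spirit of the minimal collider paths of Zhao et al. (2005). It does not assume that $\mathcal M_\pi$ is a member.

**Lemma 2.** Let $\pi$ be admissible, and let $p$ be a collider path from $A$ to $B$ in $\mathcal M_\pi$.

(a) Some subsequence $q$ of $p$ is a collider path from $A$ to $B$ in $H$.

(b) Suppose that $p$ has an arrowhead at $A$, and that $B$ is its latest vertex in $\pi$. Then $q$ can be chosen to have an interior vertex or to be an edge $B\ast\!\!\to A$ of $H$.

*Proof.* (a) Suppose some interior vertex of $p$ is not a collider in $H$. We shorten $p$, and the claim follows by repetition.

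Let $C$ be the earliest such vertex in $\pi$. It has a neighbor $E$ on $p$ with $C\circ\!\!-\!\!\ast\,E$ in $H$. If both neighbors qualify, let $E$ be the later one. The circle became an arrowhead, so $E$ precedes $C$. Starting from $R_0=C$ and moving away from $E$, write the vertices of $p$ as $R_0,R_1,\dots,R_m$.

First, $R_1\ast\!\!\to E$ in $\mathcal M_\pi$. If $R_1\ast\!\!\to C$ in $H$, this follows from balance. Otherwise $C$ has circles toward both $R_1$ and $E$. They are adjacent because $C$ is removable, and $E$ is the later one.

Let $j\ge1$ be least such that $j=m$ or $R_j$ is not a parent of $E$ in $\mathcal M_\pi$. We claim that $R_j$ is adjacent to $E$. Suppose not, so that $j\ge2$. The vertices $R_1,\dots,R_{j-1}$ are parents of $E$ in $\mathcal M_\pi$, so they precede $C$. By the choice of $C$, they are colliders on $p$ in $H$. Their edges to $E$ have no arrowhead at them in $H$.

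By (F2a), $R_{j-1}\to E$ in every member. Now let $i$ descend from $j-2$ to $0$. By induction, $\langle R_j,\dots,R_i,E\rangle$ is discriminating for $R_i$ in every member. By (F2b), the mark at $R_i$ on $R_iE$ is not a circle in $H$. For $i\ge1$ this gives $R_i\to E$, and the induction continues. For $i=0$ it contradicts $C\circ\!\!-\!\!\ast\,E$. The claim follows.

The edge $R_jE$ has an arrowhead at $E$ in $\mathcal M_\pi$. We showed this for $j=1$. For $j\ge2$ it follows from $R_j\ast\!\!\to R_{j-1}\to E$ and the ancestral property. If $j<m$, the edge is therefore bi-directed. Deleting $R_0,\dots,R_{j-1}$ thus leaves a shorter collider path in $\mathcal M_\pi$.

(b) Suppose the process ends with the single edge $AB$. If any step was taken, then in the last step $E$ was an endpoint preceding $C$, so $E=A$. Whether or not a step was taken, the edge has an arrowhead at $A$ in $\mathcal M_\pi$. Since $A$ precedes $B$, this arrowhead is in $H$. ∎

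*Proof of Thm. 1.* Take a topological order of a member. Every edge has an arrowhead at its later end, which gives the first condition of Def. 2. Two non-adjacent earlier neighbors of $V$ form an unshielded collider at $V$. By (F2a), this gives the second condition.

Conversely, let $\pi$ be admissible. We have seen that $\mathcal M_\pi$ is ancestral and keeps the marks of $H$.

*Maximality.* Suppose that (F1) fails in $\mathcal M_\pi$ for non-adjacent $A$ and $B$. Let $\delta(Q)$ be the length of a shortest possible directed path in $H$ from $Q$ to $\{A,B\}$. By Lemma 2, $H$ has a walk from $A$ to $B$ whose interior vertices are colliders with $0<\delta<\infty$. Choose such a walk with the least sum of $\delta$ over its interior. It is a path, since loops can be cut out.

Suppose that, for an interior vertex $Q$, a shortest possible directed path to $\{A,B\}$ starts with $Q\circ\!\!-\!\!\circ\,Q'$. Let $U$ be a neighbor of $Q$ on the walk. Balance gives $U\ast\!\!\to Q'$. If $U$ is interior, then $U\leftrightarrow Q$. In that case $U\leftrightarrow Q'$ as well, since otherwise $\langle U,Q',Q\rangle$ contradicts Lemma 1(a). So $Q'$ can replace $Q$. If $Q'=A$ or $Q'=B$, we also discard the part of the walk before or after it, respectively. The sum decreases, a contradiction.

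Hence all these shortest paths start with $\to$ or $\circ\!\!\to$. By Lemma 1(b), they are directed in $\mathcal M_0$. Then (F1) fails in $\mathcal M_0$, a contradiction.

*Equivalence.* If $\sigma$ is a topological order of $\mathcal M_0$, then $\mathcal M_0=\mathcal M_\sigma$. So Lemma 2 applies to both $\mathcal M_0$ and $\mathcal M_\pi$. Each collider path in one of them therefore has a subsequence, with the same endpoints, that is a collider path in the other. In particular, they have the same unshielded colliders.

Let $\langle K,\dots,U,W\rangle$ be discriminating for $U$ in both graphs, with $U$ a collider in one. It is a collider path there, so a subsequence is a collider path in the other graph. This subsequence has an interior vertex, and its last interior vertex is not a parent of $W$. That vertex must be $U$. So $UW$ has an arrowhead at $U$, and $U$ is a collider on the discriminating path in both graphs. By (F2), $\mathcal M_\pi$ is a member. ∎

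### C.2 Proof of Proposition 1

A vertex that is removable in a set is removable in every subset that contains it. Let $\pi$ and $\sigma$ be admissible, and let $\mathbf A$ be an initial segment of $\sigma$. List $\mathbf A$ in the order $\pi$, followed by the other vertices in the order $\sigma$. The resulting order is admissible. Its initial segments include $\mathbf A$, and $\mathbf A\cap\mathbf A'$ for each initial segment $\mathbf A'$ of $\pi$. This proves (2), and it proves (1) by induction on $k$.

For (3), let $\mathbf U$ be closed and $V$ removable in it. Moving $V$ to the end of the segment $\mathbf U$ preserves admissibility, so $\mathbf U\setminus\{V\}$ is closed. The final set $\mathbf U$ is therefore closed and contains $\mathrm{cl}(\mathbf S)$. If the two sets differ, take an admissible order with both as initial segments. The last vertex of $\mathbf U$ is removable and outside $\mathbf S$, so the process has not ended. ∎

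### C.3 Proof of Theorem 2

The first assertion of the next lemma is due to van der Zander et al. (2014). The second is a form of confounding equivalence (Pearl & Paz, 2014). We include a proof because we need equality for all Markov densities, including those that $\mathcal D$ cannot generate.

**Lemma 3.** Let $\mathcal D$ be adjustable, and let $\mathbf B_{\mathcal D}=(\mathbf V\cap\mathrm{Anc}(Y,\mathcal D))\setminus\mathrm{De}(X,\mathcal D)$. Then $\mathbf B_{\mathcal D}$ is an adjustment set in $\mathcal D$, and $\mathbf Z\equiv\mathbf B_{\mathcal D}$ for every adjustment set $\mathbf Z$ in $\mathcal D$.

*Proof.* We work in the graph $\mathcal D'$ of (F5), where the ancestors of $\{X,Y\}$ form the set $\mathrm{Anc}(Y,\mathcal D)$. By (F4), a set $\mathbf Z$ separating $X$ and $Y$ still separates them after either of two changes:

(i) adding an ancestor of $\mathbf Z+X+Y$ other than $X$ and $Y$, since the moral graph is unchanged;

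(ii) intersecting it with an ancestral set $\mathbf T\supseteq\{X,Y\}$, since a walk that is open given $\mathbf Z\cap\mathbf T$ stays in $\mathbf T$.

Let $\mathbf Z$ be an adjustment set. By (ii), so is $\mathbf Z\cap\mathrm{Anc}(Y,\mathcal D)$. This set has no forbidden vertex, so it lies in $\mathbf B_{\mathcal D}$. By (i), $\mathbf B_{\mathcal D}$ is an adjustment set. It remains to prove $\mathbf Z\equiv\mathbf Z'$ for any nested adjustment sets $\mathbf Z\subsetneq\mathbf Z'$.

There is a vertex $U\in\mathbf Z'\setminus\mathbf Z$ such that $\mathbf Z+U$ is an adjustment set. If (i) provides none, take $U$ topologically first in $\mathbf Z'\setminus\mathbf Z$, and apply (ii) to $\mathbf Z'$ and the ancestors of $\mathbf Z+X+Y+U$. We may thus assume $\mathbf Z'=\mathbf Z+U$.

Given $\mathbf Z$, the vertex $U$ is not connected to both $X$ and $Y$ in $\mathcal D'$. Otherwise, join two open walks that contain $U$ only at the junction. The result is open given $\mathbf Z$ or given $\mathbf Z+U$.

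Suppose $\mathbf Z$ separates $U$ from $X$ in $\mathcal D'$. An open walk from $X$ to $U$ in $\mathcal D$ cannot leave $X$ along a deleted edge, since $\mathbf Z+U$ has no forbidden vertex. Applying this to the part after the last visit to $X$ gives $X\perp U\mid\mathbf Z$ in $\mathcal D$.

Suppose instead that $\mathbf Z$ separates $U$ from $Y$ in $\mathcal D'$. A walk from $U$ to $Y$ in $\mathcal D$ that is open given $\mathbf Z+X$ uses no deleted edge. So it connects $U$ to $Y$ given $\mathbf Z$ in $\mathcal D'$, or its last part connects $X$ to $Y$ in this way. Both are impossible. Hence $U\perp Y\mid\mathbf Z+X$ in $\mathcal D$.

The separation obtained holds in every Markov $f$. In either case,
$$\int f(y\mid x,\mathbf z,u)f(u\mid\mathbf z)\,du=f(y\mid x,\mathbf z),$$
so $\mathbf Z\equiv\mathbf Z+U$. ∎

An admissible order *fits* a baseline set $\mathbf B$ if $\mathbf B$, $\mathbf B+X$ and $\mathrm{cl}(\mathbf B+X+Y)$ are initial segments of it. Such an order exists by Prop. 1.

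**Lemma 4.** Let $\pi$ fit a baseline set $\mathbf B$. Then $\mathcal M_\pi$ has a directed path from $X$ to $Y$ that avoids $\mathbf B$, and it has no back-door walk that is open given $\mathbf B$.

*Proof.* Take a shortest path as in (B3). Its second vertex is later than $X$, so its first edge is directed forward in $\mathcal M_\pi$. By Lemma 1(b), the whole path is directed.

An open back-door walk lies in the ancestral set $\mathrm{cl}(\mathbf B+X+Y)$. Let $W$ be its first vertex after $X$ that is outside $\mathbf B$. The vertices between $X$ and $W$ are colliders. Cutting out loops gives a collider path with an arrowhead at $X$, whose latest vertex is $W$. By Lemma 2(b), $W\in\mathrm{Conf}(\mathbf B)$. This contradicts (B2). ∎

*Proof of Thm. 2.* By Lemma 4 and (F6), a baseline set is an adjustment set in the canonical DAG of $\mathcal M_\pi$, and this DAG is adjustable.

For the converse, let $\mathcal D$ be adjustable and represented by a member $\mathcal M$. By Lemma 3, it suffices to show that $\mathbf B=\mathbf B_{\mathcal D}$ is a baseline set. The sets $\mathbf B$, $\mathbf B+X$ and $\mathrm{Anc}(Y,\mathcal M)$ are ancestral in $\mathcal M$. This gives (B1) and $\mathrm{cl}(\mathbf B+X+Y)\subseteq\mathrm{Anc}(Y,\mathcal M)$. A directed path from $X$ to $Y$ in $\mathcal M$ gives (B3).

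Suppose a vertex $W$ violates (B2). It is an ancestor of $Y$ outside $\mathbf B+X$, so it is a proper descendant of $X$. The path witnessing $W\in\mathrm{Conf}(\mathbf B)$ has an arrowhead at $X$ in $\mathcal M$, because $\mathbf B$ has no descendant of $X$. Replace each of its edges by an inducing path of $\mathcal D$, and append a directed path from $W$ to $Y$.

By (F3), this gives a walk from $X$ to $Y$ inside $\mathrm{Anc}(Y,\mathcal D)$. It starts with an arrowhead at $X$, and each interior occurrence of a vertex of $\mathbf B+X$ is a collider. The walk therefore lies in $\mathcal D'$. Skipping its colliders gives a walk in the moral graph that avoids $\mathbf B$. By (F4) and (F5), $\mathbf B$ is not an adjustment set, contrary to Lemma 3. ∎

### C.4 Proof of Proposition 3

A set left unchanged by Line 2 satisfies (B1) and (B2). So any returned set is a baseline set containing $\mathbf S$.

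Let $\mathbf B^*\supseteq\mathbf S$ be a baseline set, and suppose $\mathbf B\subseteq\mathbf B^*$. By (B1), the first two terms on Line 2 lie in $\mathbf B^*$. A vertex of the third term outside $\mathbf B^*$ would belong to $\mathrm{Conf}(\mathbf B^*)\cap\mathrm{cl}(\mathbf B^*+X+Y)$, which is empty. Hence $\mathbf B\subseteq\mathbf B^*$ throughout. Since (B3) passes to subsets, the algorithm returns a subset of $\mathbf B^*$. ∎

### C.5 Proof of Theorem 3

Let $\mathcal F(\mathbf I,\mathbf O)$ be the family of baseline sets that contain $\mathbf I$ and avoid $\mathbf O$. Lemma 5 shows that stopping loses no effect. Lemmas 6 and 7 show that branching creates no duplicate.

**Lemma 5.** If $(\mathbf I,\mathbf O)$ has no candidate, then $\mathbf B\equiv\mathbf I$ for every $\mathbf B\in\mathcal F(\mathbf I,\mathbf O)$.

*Proof.* Take an admissible order $\pi'$ with the initial segments
$$\mathbf I\subseteq\mathbf I+X\subseteq\mathbf B+X\subseteq\mathrm{cl}(\mathbf B+X+Y).$$
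By (B1) and Prop. 1, $X$ is removable in $\mathbf B+X$. Moving $X$ to the end of that segment gives an admissible order $\pi$ that fits $\mathbf B$ and begins with $\mathbf I$.

The members $\mathcal N=\mathcal M_\pi$ and $\mathcal N'=\mathcal M_{\pi'}$ differ only on edges between $X$ and $\mathbf B\setminus\mathbf I$. In $\mathcal N'$, each such edge has an arrowhead at its end in $\mathbf B\setminus\mathbf I$.

We show that $\mathcal N$ has no back-door walk that is open given $\mathbf I$. Then $\mathbf I$ and $\mathbf B$ are both adjustment sets in its canonical DAG, and Lemma 3 completes the proof. Suppose that $p=\langle X,R_0,R_1,\dots,Y\rangle$ is a shortest such walk.

*Claim: if $R_0\notin\mathbf I+Y$, then $R_0\to R_1$.*

Suppose instead that $R_1\ast\!\!\to R_0$. Since $R_0$ is not a collider, $R_0\to X$, and so $R_0\in\mathbf B\setminus\mathbf I$. Let $j\ge1$ be least such that $R_j$ is not both a collider on $p$ and a parent of $X$. Then $R_j\ast\!\!\to R_{j-1}\to X$.

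Assume first that $R_j$ is adjacent to $X$. The ancestral property gives $R_j\ast\!\!\to X$, so $\langle X,R_j,\dots,Y\rangle$ is a shorter back-door walk. It is open, because $R_j$ is either $Y$ or keeps its status:

- If $R_j$ is a collider on $p$, it is not a parent of $X$, so $R_j\leftrightarrow X$.
- If $R_j\to R_{j+1}$, it remains a non-collider.
- If $R_j\to R_{j-1}$, it is an ancestor of $X$, so $R_j\to X$.

This contradicts the choice of $p$.

So $R_j$ is not adjacent to $X$. The colliders $R_1,\dots,R_{j-1}$ lie in $\mathbf I$, and they are distinct because $p$ is shortest. Hence $\langle R_j,\dots,R_0,X\rangle$ is a path. In both $\mathcal N$ and $\mathcal N'$, it is an unshielded triple if $j=1$, and it is discriminating for $R_0$ if $j\ge2$. But $R_0$ is a collider on it only in $\mathcal N'$. This contradicts (F2) and proves the claim.

Let $U$ be the first vertex of $p$ after $X$ that is outside $\mathbf I$. The vertices between $X$ and $U$ are colliders, so $U\in\mathrm{Link}(\mathbf I)$ by Lemma 2.

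If $U\neq Y$, the next edge is directed out of $U$. For $U=R_0$, this is the claim. Otherwise the edge entering $U$ comes from $\mathbf I$ and has an arrowhead at $U$, while $U$ is not a collider. Since $\mathbf I$ is ancestral in $\mathcal N$, it contains no descendant of $U$. The rest of $p$ is therefore a directed path from $U$ to $Y$ that avoids $\mathbf I+X$.

If $U\in\mathbf B$, then $U$ is a candidate, which is excluded. If $U\notin\mathbf B$, the directed path avoids the ancestral set $\mathbf B$. Then $p$ is open given $\mathbf B$, contrary to Lemma 4. ∎

**Lemma 6.** Let $r$ be a path from $X$ to $Y$ in a member, and let $G_r$ be the graph on $\mathbf V$ with only the edges of $r$. Suppose $\mathbf Z$ does not separate $X$ and $Y$ in $G_r$. Then $\beta_{\mathbf Z}\neq0$ for almost every Markov Gaussian distribution. If $\mathbf Z'$ does separate them in $G_r$, then also $\beta_{\mathbf Z}\neq\beta_{\mathbf Z'}$ for almost every such distribution.

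*Proof.* Take a Gaussian distribution faithful to the canonical DAG of $G_r$. Its margin on $\mathbf V$ is Markov, since deleting edges preserves separations. In this distribution, $\beta_{\mathbf Z}\neq0$ and $\beta_{\mathbf Z'}=0$. Thus $\beta_{\mathbf Z}$ and $\beta_{\mathbf Z}-\beta_{\mathbf Z'}$ are rational functions of the parameters in (F7) that do not vanish identically. Their zero sets have measure zero. ∎

**Lemma 7.** Let $V$ be a pivot of $(\mathbf I,\mathbf O)$. If $\mathbf B,\mathbf B'\in\mathcal F(\mathbf I,\mathbf O)$ and $V\in\mathbf B'\setminus\mathbf B$, then $\beta_{\mathbf B}\neq\beta_{\mathbf B'}$ for almost every Markov Gaussian distribution.

*Proof.* Let $\pi$ fit $\mathbf B$, and let $\mathcal N=\mathcal M_\pi$. Let $q=\langle V_0=V,\dots,V_m=Y\rangle$ be a shortest possible directed path that avoids $\mathbf I+X$. Let $j\ge0$ be least such that $j=m$ or $V_j\to V_{j+1}$ in $\mathcal N$. By Lemma 1(b), $q$ is directed from $V_j$ to $Y$ in $\mathcal N$.

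We show by induction that $V_i\in\mathrm{Link}(\mathbf I)\setminus\mathbf B$ for $0\le i\le j$, and that $V_i\in\mathbf O+Y$ for $1\le i\le j$. The case $i=0$ holds by assumption.

Let $i<j$, and take a collider path in $H$ from $X$ to $V_i$ with interior in $\mathbf I$. In $\mathcal N$ it has an arrowhead at $V_i$, since $V_i$ is later than $\mathbf B+X$. Also $V_{i+1}\ast\!\!\to V_i$ in $\mathcal N$. So it extends to a collider path from $X$ to $V_{i+1}$ in $\mathcal N$. By Lemma 2, a subsequence is a collider path in $H$. This subsequence omits $V_i$, because $V_iV_{i+1}$ has no arrowhead at $V_i$ in $H$. Thus $V_{i+1}\in\mathrm{Link}(\mathbf I)$. As $V_{i+1}$ is closer to $Y$ than the pivot, it is not a candidate. Hence $V_{i+1}\in\mathbf O+Y$, and in particular $V_{i+1}\notin\mathbf B$. This completes the induction.

The vertex $V_j$ is an ancestor of $Y$ in $\mathcal N$, so it lies in $\mathrm{cl}(\mathbf B+X+Y)$. By (B2), $V_j\notin\mathrm{Conf}(\mathbf B)$. Its collider path from $X$ is therefore a single edge with no arrowhead at $X$ in $H$. So $\mathcal N$ contains the directed path
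$$r:\quad X\to V_j\to\dots\to Y,$$
which avoids $\mathbf B$.

If $r$ meets $\mathbf B'$, then $\mathbf B'$ separates $X$ and $Y$ in $G_r$ and $\mathbf B$ does not. Lemma 6 applies.

Otherwise $j\ge1$, and none of $V_1,\dots,V_m$ is in $\mathbf B'$. Let $s$ be a collider path in $H$ from $X$ to $V$ with interior in $\mathbf I$, followed by $q$. This is a path, since $q$ avoids $\mathbf I+X$. By Lemma 1(b), its colliders in $\mathcal N$ are exactly $V$ and its vertices in $\mathbf I$. So $s$ is open given $\mathbf B'$. In $G_s$, the collider $V$ has no children and is outside $\mathbf B$, so $\mathbf B$ separates $X$ and $Y$. Lemma 6 applies again. ∎

*Proof of Thm. 3.* By Thm. 1 and Prop. 1, $X$ is a non-ancestor of $Y$ in some member exactly when $X\notin\mathrm{cl}(\{Y\})$. This settles the null effect.

By Prop. 3, the family $\mathcal F$ of the first call of Search consists of all baseline sets. Lines 4 and 5 split the family of a call into the sets without $V$ and the sets with $V$. The second call is omitted exactly when its family is empty. So the families at the leaves partition the baseline sets, and each leaf outputs a set from its own family. Property (1) now follows from Thm. 2.

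Two different outputs both belong to the family of the call where their branches part, and exactly one contains its pivot. By Lemma 7, their coefficients differ almost everywhere. By Lemmas 4 and 6, each coefficient is nonzero almost everywhere. There are finitely many outputs, so the first assertion of (3) holds. In particular, $\mathbf B_k\not\equiv\mathbf B_l$ for $k\neq l$.

Let $\mathbf Z$ be an adjustment set in an adjustable DAG $\mathcal D$. By Thm. 2 and Lemma 5, $\mathbf Z\equiv\mathbf B_k$ for some $k$. The observed densities of $\mathcal D$ are Markov, so $\mathbf B_k$ is an adjustment set in $\mathcal D$. By Lemma 3, no other output is one. This proves (2).

For each $k$, choose an adjustable DAG in which $\mathbf B_k$ is an adjustment set. By Lemma 3, no two of these $K$ DAGs share an adjustment set. This completes (3). Property (4) is shown in Appendix B. ∎

### C.6 Proof of Proposition 2

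Let $G$ be an undirected graph containing $X$. Form a MAG $\mathcal M$ by making all its edges bi-directed and adding a new vertex $Y$ with $U\leftrightarrow Y$ for every vertex $U$ of $G$. Let $H$ be its PAG, which the rules of Zhang (2008) compute in polynomial time.

Replacing every $U\leftrightarrow Y$ by $U\to Y$ gives a MAG by (F1), and this MAG is equivalent to $\mathcal M$ by (F2). So no edge $UY$ has an arrowhead at $U$ in $H$. Every set is ancestral in $\mathcal M$, and hence closed. It follows that every $\mathbf B\subseteq\mathbf V\setminus\{X,Y\}$ is a baseline set.

Let $\mathbf C(\mathbf B)$ be the component of $X$ in $G[\mathbf B+X]$. In every Markov density, $\mathbf C(\mathbf B)$ is independent of $\mathbf B\setminus\mathbf C(\mathbf B)$. Integrating out the latter set gives $\mathbf B\equiv\mathbf C(\mathbf B)\setminus\{X\}$.

Now suppose $\mathbf C(\mathbf B')\not\subseteq\mathbf C(\mathbf B)$. Take a shortest path in $G[\mathbf C(\mathbf B')]$ from $X$ to a vertex $V\notin\mathbf C(\mathbf B)$. Then $V\in\mathbf B'\setminus\mathbf B$. Extend this path by $V\leftrightarrow Y$. In the graph formed by the extended path, $\mathbf B$ separates $X$ and $Y$, and $\mathbf B'$ does not. By Lemma 6, $\mathbf B\not\equiv\mathbf B'$.

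By Thm. 2, the distinct non-null effects thus correspond bijectively to the connected vertex sets of $G$ that contain $X$. The null effect adds exactly one more. If $G$ is a star with $d-2$ leaves, one of which is $X$, there are $2^{d-3}+1$ such sets.

Counting all connected vertex sets of a graph is #P-hard (Sutner et al., 1991). For a graph with vertices $U_1,\dots,U_n$, this count is the sum over $i$ of the number of connected sets containing $U_i$ in $G[\{U_i,\dots,U_n\}]$. Hence counting the possible effects is #P-hard under Turing reductions. ∎
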